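# The Critical Dimension of the Kernel Covering Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kernel Minimum Volume Covering Ellipsoid (KMVCE) detects novelty by a Mahalanobis-type distance on $m$ weighted kernel principal components. With a Gaussian kernel this distance is bounded, so gross faults need not be detected. We determine when they are. For bandwidth $\rho$ and data filling a Lipschitz region of $\mathbb R^k$, there is a sharp, explicit threshold $m^*$ of order $\rho^{-k}\{\log(1/\rho)\}^{k/2}$. Below it, every point outside a vanishing neighbourhood of the support is classified as normal, although the training data contain no outliers. Above it, the KMVCE is a consistent estimator of the support. Around the threshold, the score of a distant point is, up to logarithms, the bandwidth times the condition number of the retained spectrum. This law also holds for the kernel version of Hotelling's $T^2$.

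*Key words:* minimum volume covering ellipsoid, kernel principal components, Gaussian kernel, novelty detection, support estimation

## 1 Introduction

Novelty detectors are used to monitor machines and industrial processes, and the least one asks of them is that they react to a gross fault. Dolia et al. (2007) built such a detector by carrying the covering ellipsoid of Titterington (1978) into a kernel-defined feature space. Their KMVCE method retains $m$ principal components of an optimally weighted sample, and raises an alarm when a Mahalanobis-type score exceeds a threshold of order $m$. With equal weights, the same score is the $T^2$ statistic of kernel process monitoring (Lee et al., 2004).

The usual choice of kernel is the Gaussian,
$$\kappa(x,z)=\exp\{-|x-z|^2/(2\rho^2)\},\qquad x,z\in\mathbb R^k. \tag{1}$$
As $x$ moves away from the data, its score then tends to a finite limit. If the limit is below the threshold, all sufficiently large faults are missed. In the pump experiment of Dolia et al. (2007), the first fit did label as healthy nearly all records of the most severe fault, which the authors attributed to outliers in the training set.

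The closest earlier work is that of Tan et al. (2020). They showed that the Gaussian-kernel $T^2$ is not monotone in the size of a fault, and recommended the reconstruction error, also used by Hoffmann (2007). De Vito et al. (2014) proved consistency of support estimators of reconstruction type when the kernel separates the support, which the Gaussian kernel does not do for bounded sets with interior. Ridge-regularized scores were studied by Pauwels et al. (2018) and Zozoulenko et al. (2024). For polynomial features the score is unbounded, and support recovery was established by Lasserre and Pauwels (2019) and Vu et al. (2022). These results do not tell us on which side of the threshold the limit of the truncated Gaussian score lies.

In this paper we answer that question. Let $S$ be the support of the data, $|S|$ its volume and $\omega_k$ the volume of the unit ball. We show that the critical number of components is
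$$m^*=\frac{\omega_k|S|}{(2\pi\rho)^k}\,\bigl\{2(k+1)\log(1/\rho)\bigr\}^{k/2}. \tag{2}$$
If $m\le(1-\epsilon)m^*$, every fixed fault is eventually missed. If $m\ge(1+\epsilon)m^*$, the acceptance region converges to $S$, whether $\rho$ tends to zero or stays fixed.

The rest of the paper runs as follows. Section 2 gives definitions and assumptions, and Section 3 studies the weights and eigenvalues. Section 4 contains the main results, Theorems 6 and 8. Consequences for condition monitoring are drawn in Section 5, and Section 6 concludes. Two approximation lemmas are proved in the Appendix.

## 2 The kernel covering ellipsoid

In this section we define the detector and fix the asymptotic setting.

### 2.1 Weights and scores

Let $H$ be the reproducing kernel Hilbert space of $\kappa$, with norm $\|\cdot\|$. Put $\phi(x)=\kappa(x,\cdot)$, so that $f(x)=\langle f,\phi(x)\rangle$, and put $\phi(\infty)=0$. The features of distinct points of $\mathbb R^k$ are linearly independent.

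We regard weights on the dataset $D_n$ as a probability measure $\alpha$. Write $\bar f=\int f\,d\alpha$, $\|f\|_\alpha^2=\int f^2d\alpha$ and $\sigma(f)=\|f-\bar f\|_\alpha$. The centre and covariance operator are
$$\bar\phi=\int\phi\,d\alpha,\qquad M=\int(\phi-\bar\phi)\otimes(\phi-\bar\phi)\,d\alpha,$$
so that $\sigma(f)^2=\langle Mf,f\rangle$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, with orthonormal eigenvectors $u_i$. Let $P$ be the projection onto $U=\operatorname{span}(u_1,\dots,u_m)$, and let $Q=I-P$. The score and the acceptance region are
$$d(x)=\sum_{i=1}^m\lambda_i^{-1}\langle u_i,\phi(x)-\bar\phi\rangle^2,\qquad \hat S=\{x\in\mathbb R^k:d(x)\le\eta\}. \tag{3}$$

If $\mathcal F=\{f\in U:\sigma(f)=1\}$, expansion in the $u_i$ and the Cauchy–Schwarz inequality give
$$d(x)^{1/2}=\max_{f\in\mathcal F}|f(x)-\bar f|, \tag{4}$$
$$\|f\|^2\le1/\lambda_m,\qquad|\langle f,h\rangle|\le\sigma(h)/\lambda_m\qquad(f\in\mathcal F,\ h\in H). \tag{5}$$

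Dolia et al. (2007) use the iteration $\alpha_j\leftarrow\alpha_jd(x_j)/m$. This is the multiplicative algorithm for the criterion $\Lambda(\alpha)=\lambda_1\cdots\lambda_m$. We require less than global optimality.

**Definition 1** *We call $\alpha$ KMVCE weights if $\Lambda(\alpha)>0$ and $\Lambda((1-\theta)\alpha+\theta\delta_y)\le\Lambda(\alpha)$ for all $y\in D_n$ and $\theta\in[0,1]$.*

The first part of the next lemma is the condition of Kiefer and Wolfowitz (1960). It shows that such weights are a fixed point of the iteration, and that they define the smallest ellipsoid covering the data projected onto $U$. The second part is an exchange argument of the maximal-volume type (Goreinov and Tyrtyshnikov, 2001).

**Lemma 2** *Let $\alpha$ be KMVCE weights, $m\ge10$ and $y\in D_n$. Then $d(y)\le m$, with equality if $\alpha(\{y\})>0$. Moreover, the distance $s(y)$ from $\phi(y)-\bar\phi$ to $\operatorname{span}(u_1,\dots,u_{m-1})$ satisfies $s(y)^2\le3m\lambda_m$. In particular,*
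$$r:=\max_{y\in D_n}\|Q(\phi(y)-\bar\phi)\|\le(3m\lambda_m)^{1/2}. \tag{6}$$

**Proof:** Put $z=\phi(y)-\bar\phi$. The perturbed weights have covariance $(1-\theta)(M+\theta z\otimes z)$. The determinant of its compression to any $m$-dimensional subspace is at most the product of its $m$ largest eigenvalues, and hence at most $\Lambda(\alpha)$.

Compression to $U$ gives $(1-\theta)^m(1+\theta d(y))\le1$, so $d(y)\le m$. Equality on the support follows from $\int d\,d\alpha=m$.

If $s(y)>0$, compress to $\operatorname{span}(u_1,\dots,u_{m-1},z)$. There $M$ dominates $\operatorname{diag}(\lambda_1,\dots,\lambda_{m-1},0)$, so $(1-\theta)^m\theta s(y)^2\le\lambda_m$. Taking $\theta=1/(m+1)$ gives $s(y)^2\le e(m+1)\lambda_m\le3m\lambda_m$. □

### 2.2 Assumptions

The support $S$ is the closure of a fixed nonempty bounded open set with Lipschitz boundary. It need not be convex or connected. We use two standard properties of such sets.

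(S1) There is a convex body $K$ of diameter at most 1 such that each $y\in S$ lies in a congruent copy $K_y\subset S$.

(S2) The set $\{x:0<\operatorname{dist}(x,S)\le t\}$ has volume at most $Ct$ for $t\le1$.

The data are independent, with a density that vanishes off $S$ and lies between two positive constants on $S$. We consider any sequence of problems with
$$m\to\infty,\qquad0<\rho\le1,\qquad n\ge m(\log m)^{12k},\qquad m\le\eta=O(m).$$
The algorithm of Dolia et al. (2007) already imposes the stronger requirement $n\ge m^2/2$.

Write $\ell=\log m$. With probability tending to one,
$$\text{every point of }S\text{ is within }Cm^{-1/k}\ell^{-11}\text{ of }D_n. \tag{7}$$
Indeed, take a grid of side $C_1m^{-1/k}\ell^{-11}$. At most $m^2$ cells lie in $S$, and each is empty with probability at most $m^{-3}$ if $C_1$ is large. By (S1), every point of $S$ is within a bounded number of side lengths of such a cell. For KMVCE weights, (7) is the only property of the data that we use.

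### 2.3 Scaling and notation

In all proofs we measure length in units of $\rho$. The kernel then has bandwidth 1 and the support is $X=LS$, where $L=1/\rho$. By convexity, (S1) holds for $X$ with the same $K$. We place the origin in $X$. With the unitary Fourier transform,
$$\|f\|^2=(2\pi)^{-k/2}\int|\hat f(\xi)|^2e^{|\xi|^2/2}d\xi,\qquad\text{so that }\|f\|_{L^2}\le C\|f\|. \tag{8}$$
Define $\Omega$ and $\mu$ by
$$m=(2\pi)^{-k}|X|\,\omega_k\Omega^k,\qquad\mu=e^{-\Omega^2/2}.$$
For $\rho<1$, equation (2) gives
$$\mu=\rho^{(k+1)(m/m^*)^{2/k}}. \tag{9}$$

All statements are for large $m$, and positive constants $c,C$ do not depend on $m,n,\rho$. We write $A\lesssim B$ if $A\le\ell^CB$, and $A\approx B$ if also $B\lesssim A$. Put $N=\lceil\ell^5\rceil$. With a small constant $c_0\le1$, fixed in Lemma 3, we distinguish three ranges:

- the *low range*, $m<c_0L^k$;
- the *middle range*, $c_0L^k\le m\le L^k\ell^{2k}$;
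- the *high range*, $m>L^k\ell^{2k}$.

In the middle range $m\approx L^k\approx|X|$ and $c\le\Omega\le C\ell^2$. Hence $e^{-N}$ is there smaller than any fixed power of $\mu/m$.

## 3 Weights and eigenvalues

In this section we show that the weights behave like the uniform distribution on $X$, although their support may be a small subset of the data.

**Lemma 3** *With probability tending to one, the following hold.*

*(i) In the middle range, for KMVCE weights and for equal weights, $m\lambda_m\approx\mu$, $m\lambda_1\approx1$ and*
$$f(y)^2\lesssim m\|f\|_\alpha^2+\mu\|f\|^2\qquad(f\in H,\ y\in X). \tag{10}$$

*(ii) In the low range, for KMVCE weights, $m\lambda_m\ge1/12$.*

*(iii) In cases (i) and (ii), $\alpha(B)\lesssim1/m$ for every unit ball $B$, and $\|\bar\phi\|^2\lesssim1/m$.*

*(iv) In the high range, for any weights, $m\lambda_m\le\exp(-cm^{1/k}/L)$.*

**Proof:** *Upper bounds on $\lambda_m$.* If $Z\subset H$ has dimension at most $m'$, the variational principle for eigenvalues gives
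$$\sum_{i>m'}\lambda_i\le\sup_{y\in X}\operatorname{dist}(\phi(y),Z)^2. \tag{11}$$
For $m'<m$, the left side is at least $(m-m')\lambda_m$. Lemma 10(ii) therefore gives $m\lambda_m\lesssim\mu$ in the middle range. Lemma 10(i), with $j=\lfloor cm^{1/k}/L\rfloor$ and $m'\le m/2$, gives (iv).

*Pointwise bound.* We claim that, in the middle range,
$$f(y)^2\lesssim m\|f\|_\alpha^2+(m\lambda_m+e^{-2N})\|f\|^2\qquad(y\in X). \tag{12}$$
For KMVCE weights and $y\in D_n$, write
$$f(y)=\bar f+\langle Pf,\phi(y)-\bar\phi\rangle+\langle f,Q(\phi(y)-\bar\phi)\rangle.$$
By Lemma 2 the three terms are bounded by $\|f\|_\alpha$, $\sqrt m\|f\|_\alpha$ and $r\|f\|$. Inequality (23) extends the bound to $X$.

For equal weights, each cell in $X$ of a grid of side $c\ell^{-10}$ has expected count at least $c'\ell^2$. Chernoff's inequality and a union bound show that, with probability tending to one, all balls in $X$ of the radius in Lemma 9 have mass $\gtrsim1/m$. In the same way, all unit balls have mass $\lesssim1/m$. Averaging the square of (22) over its ball with respect to $\alpha$ gives (12).

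*Lower bounds on $\lambda_m$.* Let $Z_0=\operatorname{span}(\bar\phi,u_1,\dots,u_{m-1})$. A unit vector $f\perp Z_0$ has $\|f\|_\alpha^2\le\lambda_m$. Thus (12) gives $\operatorname{dist}(\phi(y),Z_0)^2\lesssim m\lambda_m+e^{-2N}$ on $X$. Lemma 10(iii) yields $m\lambda_m\gtrsim\mu$, and (10) follows from (12).

In the low range, (7) provides $2m$ data points with mutual distances at least $cLm^{-1/k}\ge c\,c_0^{-1/k}$. Fix $c_0$ so small that their Gram matrix is at least $I/2$, by diagonal dominance. Their squared feature distances to $Z_0$ sum to at least the sum of the $m$ smallest eigenvalues of this matrix, hence to at least $m/2$. So $s(y)^2\ge1/4$ for some $y\in D_n$, and Lemma 2 gives (ii).

*Local mass.* For KMVCE weights put $A=\sum_{i\le m}\lambda_i^{-1/2}u_i\otimes u_i$ and $E(y)=A(\phi(y)-\bar\phi)$. Then $\int E\otimes E\,d\alpha=P$, and $\|E\|^2=m$ on the support of $\alpha$. Given a unit ball $B$, take $Z$ from Lemma 10(i) with $j=N$, and let $\Pi$ be the projection onto $A(Z+\mathbb R\bar\phi)$. On $B$ we have $\|E-\Pi E\|^2\le e^{-2N}/\lambda_m\le1$. Therefore
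$$(m-1)\alpha(B)\le\int\|\Pi E\|^2d\alpha\le N^k+1.$$
Thus $\alpha(B)\lesssim1/m$ for both kinds of weights. It follows that $\int\kappa(y,z)\,d\alpha(z)\lesssim1/m$ for all $y$, and hence $\|\bar\phi\|^2\lesssim1/m$.

*The largest eigenvalue.* The last integral also bounds the row sums of the matrix $(\kappa(x_i,x_j)\alpha_j)$, whose spectral radius is at least $\lambda_1$. Hence $\lambda_1\lesssim1/m$. Conversely, $\sum_i\lambda_i=1-\|\bar\phi\|^2\to1$. By (11) and Lemma 10(i), the first $CL^kN^k$ eigenvalues carry all but $e^{-2N}$ of this sum. So $\lambda_1\gtrsim1/m$ in the middle range. □

**Lemma 4** *In the setting of Lemma 3(i), for $f\in H$ and $|\beta|\le2$,*
$$\int_Xf^2\lesssim m\|f\|_\alpha^2+\mu\|f\|^2, \tag{13}$$
$$m\|\partial^\beta f\|_\alpha^2\lesssim\int_Xf^2+\mu\|f\|^2. \tag{14}$$

**Proof:** By (8), removing the frequencies $|\xi|>N$ changes $f$ by at most $e^{-N}\|f\|$, both uniformly and in $L^2$. It therefore suffices to prove (13) when $\hat f$ is supported in $|\xi|\le N$.

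Fix a real Schwartz function $\psi_0$ with $\psi_0(0)=1$ and $\hat\psi_0$ supported in the unit ball. Put $\psi=\psi_0(\cdot/N)$ and $f_y=\psi(\cdot-y)f$. Fubini's and Plancherel's theorems give
$$\int\|f_y\|_\alpha^2dy=\|\psi\|_{L^2}^2\|f\|_\alpha^2,\qquad\int|\hat f_y(\xi)|^2dy=\int|\hat\psi(\zeta)|^2|\hat f(\xi-\zeta)|^2d\zeta.$$
In the last integral $|\zeta|\le1/N$ and $|\xi-\zeta|\le N$, so $|\xi|^2\le|\xi-\zeta|^2+3$. By (8),
$$\int\|f_y\|^2dy\le e^{3/2}\|\psi\|_{L^2}^2\|f\|^2.$$
Apply (10) to $f_y$ at the point $y$ and integrate over $X$. Since $\|\psi\|_{L^2}^2=CN^k\lesssim1$, this proves (13).

Averaging the square of (22) with respect to Lebesgue measure gives
$$|\partial^\beta f(y)|^2\lesssim\int_{X\cap B(y,1)}f^2+e^{-2N}\|f\|^2.$$
Integration against $\alpha$ and Lemma 3(iii) give (14). □

## 4 The score outside the support

In this section we estimate the score first at infinity and then near the support. The two estimates together give the threshold.

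### 4.1 A dilation inequality

For $x\in\mathbb R^k\cup\{\infty\}$ define
$$w_x(y)=1+\sum_{i\le m}\lambda_i^{-1}(u_i(x)-\bar u_i)(u_i(y)-\bar u_i),\qquad g_x=\int w_x\phi\,d\alpha,$$
and put $q_x=Q(\phi(x)-\bar\phi)$. Since $\int(u_i-\bar u_i)\phi\,d\alpha=\lambda_iu_i$, we have
$$\bar w_x=1,\qquad\|w_x\|_\alpha^2=1+d(x),\qquad\phi(x)=g_x+q_x. \tag{15}$$
By the definition of $r$,
$$|q_x-\bar q_x|\le r\|q_x\|\le2r\quad\text{on }D_n. \tag{16}$$

Nonzero constant functions do not belong to $H$, so we use a substitute. Let $X'$ be the $N$-neighbourhood of $X$, and put
$$\chi=(2\pi)^{-k/2}\int_{X'}\phi(y)\,dy.$$
Gaussian tail bounds, the reproducing property and (8) give
$$\sup_X|\partial^\beta(\chi-1)|\le e^{-N}\ \ (|\beta|\le2),\qquad\langle f,\chi\rangle=(2\pi)^{-k/2}\int_{X'}f,\qquad\|\chi\|^2\lesssim L^k. \tag{17}$$
In the middle range, (S2) and (8) also give
$$\Bigl|\int_{X'\setminus X}f\Bigr|\lesssim(m/L)^{1/2}\|f\|. \tag{18}$$

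The next lemma says that a Gaussian expansion can be flat on the data only if its coefficients are large. It rests on a dilation identity in the spirit of Pohozaev (1965).

**Lemma 5** *For any weights, if $\|w_x\|_\alpha\le e^{N/2}$, then*
$$1\lesssim L^{k+1}\,\|w_x\|_\alpha\max_{1\le|\beta|\le2}\|\partial^\beta g_x\|_\alpha.$$

**Proof:** Let $dW=w_x\,d\alpha$ and $g=g_x$. We have $\nabla_y\kappa=-(y-z)\kappa$ and $\Delta_y\kappa=(|y-z|^2-k)\kappa$. By symmetry in $y$ and $z$,
$$2\int y\cdot\nabla g\,dW=-\iint|y-z|^2\kappa(y,z)\,dW(y)\,dW(z).$$
Consequently,
$$k\|g\|^2=-\int(\Delta g+2y\cdot\nabla g)\,dW. \tag{19}$$
Since $|y|\le CL$ on $X$, the right side is at most $CL\|w_x\|_\alpha\max_{1\le|\beta|\le2}\|\partial^\beta g\|_\alpha$. On the other hand, $\langle g,\chi\rangle=\int\chi\,dW\ge1-e^{-N/2}$. Hence $\|g\|^2\gtrsim L^{-k}$ by (17). □

### 4.2 The score at infinity

**Theorem 6** *Let $c_0\rho^{-k}\le m\le\rho^{-k}(\log m)^{2k}$. With probability tending to one, for all KMVCE weights and for equal weights,*
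$$1+d(\infty)\approx1+\rho\,\frac{\lambda_1}{\lambda_m},\qquad\frac{\lambda_1}{\lambda_m}\approx\rho^{-(k+1)(m/m^*)^{2/k}},\qquad\sup_Sd\approx m.$$
*Here $\approx$ denotes equality up to a fixed power of $\log m$.*

**Proof:** The second statement follows from Lemma 3(i) and (9). The first is then equivalent to $1+d(\infty)\approx1+(L\mu)^{-1}$.

*Upper bound.* Let $f\in\mathcal F$. By (5) and Lemma 3,
$$\|f\|^2\lesssim m/\mu,\qquad\bar f^{\,2}\le\|f\|^2\|\bar\phi\|^2\lesssim1/\mu.$$
Thus $f_1=f-\bar f\chi$ satisfies $\|f_1\|_\alpha\le2$ and $\|f_1\|^2\lesssim m/\mu$. On $X$ it differs from $f-\bar f$ by at most 1. Applying (10) and (13) to $f_1$ gives
$$\sup_X(f-\bar f)^2\lesssim m,\qquad\int_X(f-\bar f)^2\lesssim m.$$
The first inequality, with (4) and $\int d\,d\alpha=m$, proves the third statement of the theorem.

By (5) and (17), $|\int_{X'}f|\le Ce^{-N}/\lambda_m\le1$. Using (18), we obtain
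$$|X|\,|\bar f|\le\Bigl|\int_X(f-\bar f)\Bigr|+\Bigl|\int_{X'}f\Bigr|+\Bigl|\int_{X'\setminus X}f\Bigr|\lesssim m+m(L\mu)^{-1/2}.$$
By (4), $d(\infty)\lesssim1+(L\mu)^{-1}$.

*Lower bound.* We may assume that $\mu\le1/L$. Write $w=w_\infty$, $g=g_\infty=Q\bar\phi$ and $\tau=e^{-N/2}$. The upper bound shows that $\|w\|_\alpha\le e^{N/2}$. Also
$$\bar g=\langle g,\bar\phi\rangle=\|g\|^2\le\|\bar\phi\|^2\lesssim1/m.$$

Put $h=g-\bar g\chi$. Then $g=Qh+\bar gQ\chi$. Moreover $\sigma(Qh)\le\lambda_m^{1/2}\|h\|$ and $\sigma(Q\chi)\le\sigma(\chi)\le e^{-N}$. Therefore
$$\|h\|_\alpha\le\sigma(g)+e^{-N}\le\lambda_m^{1/2}\|h\|+2e^{-N},$$
and (13) gives
$$\|h\|_{L^2(X)}\lesssim\mu^{1/2}\|h\|+\tau. \tag{20}$$

Next, $|\langle h,g\rangle|=\bar g\,|1-\int\chi w\,d\alpha|\le\tau$. Combining (17), (18) and (20), we find that
$$\|h\|^2=\langle h,g\rangle-\bar g\langle h,\chi\rangle\lesssim\tau+\frac1m\Bigl\{(m\mu)^{1/2}+(m/L)^{1/2}\Bigr\}\|h\|.$$
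Since $\mu\le1/L$, it follows that $\|h\|\lesssim(mL)^{-1/2}$.

Now (14) and (20) give $\|\partial^\beta h\|_\alpha\lesssim m^{-1}(\mu/L)^{1/2}$. By (17), the same bound holds for $\partial^\beta g$ when $1\le|\beta|\le2$. Lemma 5 yields $1\lesssim\|w\|_\alpha(L\mu)^{1/2}$. By (15), this says that $1+d(\infty)\gtrsim(L\mu)^{-1}$. □

The factor $\rho$ in the theorem is the surface-to-volume ratio of $X$, up to a constant, and the alarm threshold is roughly $\rho^{-k}$. The condition number must therefore exceed roughly $\rho^{-(k+1)}$, which explains the constant $k+1$ in (2).

### 4.3 The score near the support

**Lemma 7** *Suppose that (7) holds, $m\ge c_0L^k$, $c\ell\le J\le N$ and $r\le e^{-J}$. If $J^{-1/8}\le\operatorname{dist}(x,X)\le J^{1/3}$, then*
$$1+d(x)\ge\frac{\exp(c'J^{1/4})}{\sup_B\alpha(B)},$$
*where the supremum is over unit balls.*

**Proof:** We first show that $q=q_x$ is small. By (16) and (23), $|q-\bar q|\le e^{-J+o(J)}\|q\|$ on $X$. By (S1), $X$ contains a ball of fixed radius whose centre $y_0$ is within $J^{1/3}+1$ of $x$. Put $j=\lfloor2J/\log J\rfloor$, so that
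$$\sqrt{j!}=e^{J+o(J)},\qquad(CJ^{1/3})^j=e^{2J/3+o(J)}.$$

Let $p$ be the Taylor polynomial of $q-\bar q$ at $y_0$, of degree $j-1$. By (21), $|p|\le e^{-J+o(J)}\|q\|$ on the ball. By Chebyshev's bound, a univariate polynomial of degree at most $j$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|s|)^j$ at $|s|\ge1$. Apply this on the line through $y_0$ and $x$, and use (21) again at $x$. We obtain
$$\|q\|^2=q(x)-\bar q\le e^{-J/3+o(J)}\|q\|.$$
Hence $\|q\|\le e^{-J/4}$.

Now take $\nu=\lfloor(J/(2k))^{1/2}\rfloor$ and
$$f(y)=\prod_{i=1}^k\Bigl\{\frac{\sin(y_i-x_i)}{y_i-x_i}\Bigr\}^\nu.$$
Its Fourier transform is supported in $|\xi|^2\le J/2$, so $\|f\|\le Ce^{J/8}$ by (8). For $y\in X$, some coordinate of $y-x$ has modulus at least $J^{-1/8}/\sqrt k$. Therefore
$$f(y)^2\le Ce^{-cJ^{1/4}}\prod_i(1+|y_i-x_i|)^{-2},\qquad\text{and so}\qquad\|f\|_\alpha^2\le Ce^{-cJ^{1/4}}\sup_B\alpha(B).$$
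Finally, (15) gives
$$1=f(x)=\int fw_x\,d\alpha+\langle f,q\rangle\le\|f\|_\alpha\{1+d(x)\}^{1/2}+Ce^{-J/8},$$
which proves the lemma. □

### 4.4 The threshold

In the original units, let
$$G=\{x:\operatorname{dist}(x,S)\ge5\rho\sqrt{\log m}\}.$$

**Theorem 8** *Under the assumptions of Section 2.2, fix $\epsilon\in(0,1)$. There is a $\delta>0$ such that, with probability tending to one, the following hold for all KMVCE weights.*

*(i) If $m\le(1-\epsilon)m^*$, then $d\le m^{1-\delta}$ on $G$. Thus every point of $G$ is classified as normal.*

*(ii) If $m\ge(1+\epsilon)m^*$, then $d\ge m^{1+\delta}$ on $G$, and the Hausdorff distance between $\hat S$ and $S$ tends to zero.*

*(iii) If $\epsilon m^*\le m\le m^*$, then every $x$ with $\rho\le\operatorname{dist}(x,S)\le\rho(\log m)^{1/4}$ is classified as an outlier.*

**Proof:** If $x\in G$, the function $\phi(x)$ is at most $m^{-25/2}$ on the data. By (4) and (5),
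$$|d(x)^{1/2}-d(\infty)^{1/2}|\le m^{-25/2}/\lambda_m.$$
When $\lambda_m\ge m^{-12}$, it is therefore enough to estimate $d(\infty)$.

(i) The hypothesis forces $L\to\infty$ and excludes the high range. In the low range, Lemma 3 gives $\lambda_m\ge1/(12m)$ and $d(\infty)\le\|\bar\phi\|^2/\lambda_m\lesssim1$. In the middle range, (9) gives $\mu\ge L^{-(k+1)+\epsilon'}$ for some fixed $\epsilon'\in(0,1)$. Then $\lambda_m\ge m^{-12}$, and Theorem 6 gives $d(\infty)\lesssim L^{k-\epsilon'}\approx m^{1-\epsilon'/k}$.

(ii) The hypothesis excludes the low range, since $m^*/L^k\to\infty$ as $L\to\infty$. Suppose first that $\lambda_m\ge m^{-12}$. Lemma 3(iv) then excludes the high range, and Theorem 6 gives $1+d(\infty)\gtrsim m^{1+\epsilon'/k}$ for some fixed $\epsilon'>0$.

Suppose instead that $\lambda_m<m^{-12}$, so that $r\le m^{-5}$ by (6). Let $x\in G$. By (15) and (16), $g_x$ is within $3m^{-5}$ of a constant on $D_n$, and $\|g_x\|\le3$. By (23), its first and second derivatives are $\lesssim m^{-5}$ on $X$. If $\|w_x\|_\alpha\le m$, Lemma 5 would give
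$$1\lesssim L^{k+1}m^{-4}\le Cm^{-2},$$
which is false. Hence $1+d(x)>m^2$.

For the Hausdorff distance, note that $D_n\subset\hat S$ by Lemma 2. By (7), every point of $S$ is thus within $o(1)$ of $\hat S$. Conversely, if $L\ge\ell$, we have just shown that $\hat S$ lies within $5\ell^{-1/2}$ of $S$. If $L<\ell$, Lemma 3(iv) and (6) give $r\le e^{-N}$. Lemma 7 with $J=N$ then gives $1+d(x)\ge\exp(c'\ell^{5/4})$ at rescaled distances between $N^{-1/8}$ and $N^{1/3}$. Since $N^{1/3}\ge5\sqrt\ell$, the set $\hat S$ lies within $N^{-1/8}$ of $S$.

(iii) This case lies in the middle range. By (6), (9) and Lemma 3(i), $r\le e^{-J}$ with $J=c\ell$. Lemmas 7 and 3(iii) give $1+d(x)\gtrsim m\exp(c'\ell^{1/4})$ on the stated set. Hence $d(x)>\eta$. □

In case (i) we have $\rho\sqrt{\log m}\to0$, so every fixed point outside $S$ is eventually accepted. When $m$ is a fixed fraction of $m^*$, parts (i) and (iii) show that the detector rejects a thin shell around the support and accepts everything farther out.

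## 5 Consequences for condition monitoring

In this section we apply the results to the choices made in practice.

### 5.1 The eigenvalue cut-off

Dolia et al. (2007) take $m$ to be the number of equally weighted eigenvalues above a cut-off, capped at about $\sqrt{2n}$. Let the cut-off be $\rho^a$ with $a>k$, let $\rho\to0$, and let $n\ge\rho^{-2k-1}$. For fixed $\theta>0$, Lemma 3(i) and (9) show that the eigenvalue of rank $\lfloor\theta m^*\rfloor$ is $\rho^{k+(k+1)\theta^{2/k}+o(1)}$. The cap is therefore inactive, and
$$m/m^*\to\{(a-k)/(k+1)\}^{k/2}\quad\text{in probability}.$$
Theorem 8 applies to this random $m$, because (7) for one value of $m$ implies (7) for smaller values. Gross faults are thus missed if $k<a<2k+1$, and the method is consistent if $a>2k+1$. The cut-off was introduced to guard against round-off error and singularity, but it also decides whether gross faults are detected.

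### 5.2 Trimming, sample size and equal weights

The failure in Theorem 8(i) survives trimming. If $n\ge m^4$, then with probability tending to one each cell used to prove (7) holds more than $m^2$ points. Hence (7), and with it the theorem, remains true after any $m^2$ points are deleted. This is more than the $m(m+3)/2+1$ support points needed to determine the ellipsoid.

Above the threshold, little accuracy is lost. Take $m=\lfloor n/(\log n)^{12k}\rfloor$ and choose $\rho$ so that $m=2m^*$. By Theorem 8(ii) and (7), the Hausdorff error is $O(n^{-1/k}(\log n)^{13})$. This is within a power of a logarithm of the spacing of the data.

Theorem 6 also covers kernel $T^2$. In its range, and for any control limit $m^{1+o(1)}$, the $T^2$ acceptance region contains all sufficiently distant points if $m\le(1-\epsilon)m^*$. It is bounded if $m\ge(1+\epsilon)m^*$.

## 6 Conclusions

We have found how many components the Gaussian KMVCE needs in order to detect gross faults, and have shown that the same number suffices for consistent support estimation. The false alarm bound of Dolia et al. (2007) favours discarding small eigenvalues. Our results show how far this can be taken.

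The analysis is asymptotic with $k$ fixed, so it does not establish what caused the failure in their 32-dimensional experiment. It covers every maximizer of $\Lambda$ and all other weights satisfying Definition 1. We have not proved that the multiplicative iteration always reaches such weights. However, the proofs use only the conclusions of Lemma 2, which can be checked from the kernel matrix. When one fails, the proof of that lemma gives a step that increases $\Lambda$.

## A Approximation in the Gaussian Feature Space

### A.1 Local polynomial approximation

By (8) and the Gaussian moment formula, $|\partial_v^jf|\le(2^jj!)^{1/2}\|f\|$ for every unit vector $v$. Hence the Taylor polynomial $p$ of $f$ at $y$, of degree $j-1$, satisfies
$$|f(z)-p(z)|\le\frac{(\sqrt2\,|z-y|)^j}{\sqrt{j!}}\,\|f\|. \tag{21}$$
We also use the Markov inequality of Wilhelmsen (1974). If $p$ has degree at most $j$ and the convex body $K$ has minimal width $b$, then $\sup_K|\nabla p|\le4j^2b^{-1}\sup_K|p|$.

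**Lemma 9** *Let $f\in H$, $a\in\mathbb R$ and $y\in X$. There is a ball in $K_y$ of radius $c\ell^{-10}$ such that, for all its points $z$ and all $|\beta|\le2$,*
$$|\partial^\beta(f-a)(y)|\lesssim|f(z)-a|+e^{-N}\|f\|. \tag{22}$$
*If $m\ge c_0L^k$ and (7) holds, then*
$$\sup_X|\partial^\beta(f-a)|\lesssim\max_{D_n}|f-a|+e^{-N}\|f\|. \tag{23}$$

**Proof:** Let $p$ be the Taylor polynomial of $f-a$ at $y$, of degree $N-1$. By (21), $|f-a-p|\le e^{-N}\|f\|$ on $K_y$. The Markov inequality gives
$$|\partial^\beta(f-a)(y)|=|\partial^\beta p(y)|\le CN^4\sup_{K_y}|p|.$$
Shrink $K_y$ by the factor $cN^{-2}$ about a maximum point of $|p|$. By the Markov inequality again, $|p|\ge\frac12\sup_{K_y}|p|$ on the resulting set. This set contains a ball of radius $c\ell^{-10}$, which proves (22).

Under the further assumptions, every point of $X$ is within $C\ell^{-11}$ of the rescaled data. The ball therefore contains a data point, which proves (23). □

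### A.2 Approximation by subspaces

Parts (ii) and (iii) below use the space–frequency counting associated with Landau (1967). Related bounds for Gaussian kernel matrices are given by Avron et al. (2018).

**Lemma 10**

*(i) For every sufficiently large integer $j$ and every unit ball $B$, there is a subspace $Z\subset H$ with $\dim Z\le j^k$ and $\operatorname{dist}(\phi(y),Z)\le e^{-j}$ on $B$. The same holds on $X$ with $\dim Z\le CL^kj^k$.*

*(ii) In the middle range, there is a subspace $Z$ with $\dim Z\le m(1-\ell^{-5})$ and $\sup_{y\in X}\operatorname{dist}(\phi(y),Z)^2\lesssim\mu$.*

*(iii) In the middle range, every subspace $Z$ with $\dim Z\le m$ satisfies $\sup_{y\in X}\operatorname{dist}(\phi(y),Z)^2\gtrsim\mu$.*

**Proof:** (i) Let $Z$ be spanned by the representers of the derivatives of order less than $j$ at the centre of $B$. By (21), every unit vector $f\perp Z$ satisfies $|f|\le e^{-j}$ on $B$. For the second assertion, cover $X$ by $CL^k$ unit balls.

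(ii) We may realize $\phi(y)$ isometrically as $\gamma(\cdot-y)\in L^2(\mathbb R^k)$, where $\gamma(z)=(2/\pi)^{k/4}e^{-|z|^2}$ and $|\hat\gamma(\xi)|^2=(2\pi)^{-k/2}e^{-|\xi|^2/2}$. It suffices to find $Z$ in $L^2$, since projection onto the closed span of the features does not increase distances.

Put $T=\sqrt L$, $T'=T+2N$ and $\Omega_1=\Omega(1-3\ell^{-5})$. By (S2), at most $|X|T^{-k}(1+C/T)$ cubes of a grid of side $T$ meet $X$. Enlarge each of these concentrically to side $T'$. On each enlarged cube take the real $T'$-periodic trigonometric polynomials with frequencies $|\xi|\le\Omega_1$, extended by zero. Let $Z$ be the sum of these spaces. Counting lattice points gives
$$\dim Z\le m(1-3\ell^{-5})^k\{1+O(N/T)\}\le m(1-\ell^{-5}).$$

If $y$ lies in one of the original cubes, then $\gamma(\cdot-y)$ is within $e^{-N}$, in $L^2$, of its periodization restricted to the enlarged cube. By Parseval's identity, the squared distance from the latter to $Z$ is at most
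$$\Bigl(\frac{2\pi}{T'}\Bigr)^k\sum_{\xi\in(2\pi/T')\mathbb Z^k,\ |\xi|>\Omega_1}|\hat\gamma(\xi)|^2\le C(1+\Omega)^ke^{-(\Omega_1-C/T)^2/2}\lesssim\mu.$$
The last step uses $\Omega\le C\ell^2$.

(iii) Realize $\phi(y)$ as $(2\pi)^{-k/4}e^{-|\xi|^2/4}e^{-iy\cdot\xi}$ in $L^2(d\xi)$, and put $\Omega_2^2=\Omega^2+1$. Multiplication by $e^{(|\xi|^2-\Omega_2^2)/4}\mathbf 1\{|\xi|\le\Omega_2\}$ is a contraction. It maps $\phi(y)$ to $c\mu^{1/2}e_y$, where $e_y(\xi)=e^{-iy\cdot\xi}\mathbf 1\{|\xi|\le\Omega_2\}$. It maps $Z$ into a complex subspace $Z'$ of dimension at most $m$.

For each unit vector $v$, Plancherel's theorem gives $\int|\langle e_y,v\rangle|^2dy\le(2\pi)^k$. Summing over an orthonormal basis of $Z'$, we obtain
$$\int_X\operatorname{dist}(e_y,Z')^2dy\ge|X|\omega_k\Omega_2^k-(2\pi)^km=|X|\omega_k(\Omega_2^k-\Omega^k)\gtrsim|X|.$$
Hence $\operatorname{dist}(\phi(y),Z)^2\gtrsim\mu$ for some $y\in X$. □
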